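# Motion Control Without Positivity in Functional Connectivity Studies with Additive Artifacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Head motion distorts comparisons of functional connectivity between autistic and non-autistic children. The MoCo method of Ran, Shultz, Risk and Benkeser standardizes both groups to a tolerable motion distribution, and it recovers the motion-free group difference when the artifact is additive. It also requires children of every symptom severity to be capable of tolerable motion. We ask how many children are needed under additivity when this positivity requirement is dropped. For log-concave motion distributions of comparable spread, we determine the minimax risk, up to constants, for every distribution of symptoms and every sample size. It is given by an explicit sum over quality control thresholds. One convex program attains it without estimating a motion density. The formula yields a necessary and sufficient condition for root-$n$ estimation, which can hold even when no tolerable motion distribution exists. As motion becomes predictable from symptoms, the variances of the best MoCo estimator, the best standardization and the best signed weighting have exponents given by a diameter, a Wasserstein distance and a support gap.

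## 1. Introduction

Autistic children tend to move more in the scanner than other children, and motion alters measured connectivity. Excluding high-motion scans selectively removes children with more severe symptoms (Nebel et al., 2022). Ran et al. (2024) proposed MoCo, which gives both diagnosis groups a common low-motion distribution while preserving each group's symptom distribution.

Two assumptions link MoCo to the difference that would be seen without motion. The first is *additivity*: the artifact does not depend on diagnosis or symptoms. The second is *positivity*: every symptom profile can produce every tolerable motion value. Ran et al. use additivity only to interpret their estimand, and they note that positivity could fail for the most severely affected children. Under additivity, however, these children can be compared with moderately affected children at high motion, who can be compared with controls at lower motion. What does such a chain of comparisons cost, and how much is lost by standardizing instead?

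Earlier work does not settle this. The motion adjustment of Wang, Nabi and Risk (2026) retains positivity, while Verdinelli and Wasserman (2026) drop it for continuous exposures and obtain bounds. The closest work is that of Zhang, Chen and Giessing (2024). They identify a smooth additive dose-response curve without positivity by integrating its derivative, and they estimate it at nonparametric rates. MoCo is a form of marginal integration, whose inefficiency in additive regression is known (Linton, 1997). General theory gives efficient estimators when a square-integrable Riesz representer exists (Newey, 1994; Hirshberg and Wager, 2021), and expresses minimax risk through a modulus of continuity (Donoho, 1994). It leaves the representer and the modulus to be evaluated. For discrete two-way layouts, Jochmans and Weidner (2019) bound variances using a spectral gap, which may be zero here.

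Our objectives are (i) to find the minimax risk explicitly, without positivity, smoothness or a spectral gap; (ii) to attain it with one estimator; and (iii) to quantify the loss from standardization, even with the best tolerable distribution. The main new tool is a two-sided inequality that reduces adjustment for an arbitrary artifact to adjustment for single thresholds.

## 2. Methods

*Notation.* Let $A\in\{0,1\}$ denote diagnosis, $Z$ the symptom variables, $M\in\mathbb R$ motion on any increasing scale, and $Y$ connectivity. We work within one level of the demographic covariates $X$ and observe $n$ independent copies of $(A,Z,M,Y)$. Put $W=(A,Z)$, $\pi_a=P(A=a)>0$ and
$$h=\frac{A}{\pi_1}-\frac{1-A}{\pi_0},\qquad Eh^2=\frac1{\pi_0\pi_1}.$$
The *design* is the law of $(W,M)$. Let $f_W$ and $F_W$ be the density and distribution function of $M$ given $W$, and let $p$ be its marginal density. We write $1_t(m)=1\{m>t\}$, $P_n$ for the sample average, and $K$ for absolute constants that may change between lines.

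### 2.1 Defining the target parameter and balancing weights

We assume the additive model of Ran et al.,
$$Y=g_1(W)+g_2(M)+\varepsilon,\qquad E(\varepsilon\mid W,M)=0,\qquad E(\varepsilon^2\mid W,M)\le1. \tag{1}$$
Their ideal, motion-free group difference is then
$$\psi=E(g_1\mid A=1)-E(g_1\mid A=0)=E(hg_1).$$

Call a square-integrable $w(W,M)$ *balancing* if
$$E(w\mid W)=h,\qquad E(w\mid M)=0. \tag{2}$$
These conditions say that $E(wY)=\psi$ for all bounded $g_1$ and $g_2$. Let $V$ be the infimum of $Ew^2$ over balancing weights, with $V=\infty$ if there are none.

Under positivity, MoCo with tolerable density $q$ uses $w_q=h\,q(M)/f_W(M)$, which satisfies (2). In the influence function of Ran et al. (2024, Theorem 1), the term for estimating $q$ is the same in both groups under (1). The influence function of their contrast is therefore $\varphi_{w_q}$, where
$$\varphi_w=w\varepsilon+h\{g_1-E(g_1\mid A)\}. \tag{3}$$

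*Remark.* Suppose quality control is a cutoff on $M$, as in their simulations. Then $w_q=0$ for every failed scan, so the connectivity of these children makes no first-order contribution to MoCo.

### 2.2 Efficiency theory

We replace positivity by a shape condition.

**(A1)** *Comparable log-concave motion.* There are $\tau>0$ and $\kappa\ge1$ such that every $f_W$ is log-concave and $(\kappa\tau)^{-1}\le\sup_m f_W(m)\le\tau^{-1}$.

Assumption (A1) places no restriction on the dimension or law of $Z$, or on where the densities are located. Different children may have disjoint ranges of motion. The log-normal model in the main simulation of Ran et al. satisfies (A1) on the log scale with $\kappa=1$.

For a threshold $t$, define
$$D(t)=P(M>t\mid A=1)-P(M>t\mid A=0),\qquad C(t)=E[F_W(t)\{1-F_W(t)\}].$$
Thus $D(t)$ is the group difference in exclusion rates. The probability that two children with the same $W$ receive different verdicts is $2C(t)$. For $\lambda\ge0$, put
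$$T(\lambda)=\sum_{j\in\mathbb Z}\ \sup_{j\tau\le t<(j+1)\tau}\frac{\{|D(t)|-\lambda\}_+^2}{C(t)}, \tag{4}$$
where $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1** (Threshold formula). *Under (A1),*
$$Eh^2+\frac{T(0)}{7\kappa}\ \le\ V\ \le\ K\kappa\{Eh^2+T(0)\}.$$
*If $T(0)<\infty$, some balancing weight $w^*$ attains $V$, and every balancing $w$ satisfies $Ew^2=V+E(w-w^*)^2$.*

A proof is in Supplement Section S1. The ratio $D(t)^2/C(t)$ is the variance added by adjusting for an artifact that is one step at a known $t$. The cost of an arbitrary artifact is therefore found by taking the worst threshold in each window and adding over windows.

The lower bound is in the spirit of the cut bound for electrical resistance of Nash-Williams (1959). Cut bounds cannot generally be reversed, so the upper bound needs a shape condition. For example, take $Z$ empty. Let motion be uniform on $[0,\frac12]\cup[1,\frac32]$ in one group and on $[\frac12,1]\cup[\frac32,2]$ in the other. Then $T(0)<\infty$, but $V=\infty$ because motion determines diagnosis.

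### 2.3 Estimation and inference

Theorem 2 uses the following conditions.

**(B1)** *Artifact of bounded variation.* $g_2$ belongs to the class $\mathcal H$ of functions $\int1_t\,d\nu(t)$, where $\nu$ is a signed measure of total variation at most one.

**(B2)** *Symptom class.* $g_1$ belongs to a known convex, symmetric, suitably measurable class $\mathcal G$ of functions bounded by one, with
$$J=\int_0^1\sup_Q\{1+\log N(\epsilon,\mathcal G,L^2(Q))\}^{1/2}\,d\epsilon<\infty.$$
Here $N$ is the covering number and $Q$ ranges over probability measures.

**(B3)** *Richness.* $\mathcal G$ contains the functions $W\mapsto A$ and $W\mapsto1-F_W(t)$ for every $t$.

Other fixed bounds in (1), (B1) and (B2) would change only constants. Assumption (B3) allows connectivity to depend on symptoms as flexibly as the exclusion probabilities do.

If $Z$ is finite, (B2) and (B3) hold for the class of all functions bounded by one. If $M$ is linear in $W\in\mathbb R^d$ with independent noise, they hold for signed mixtures of half-space indicators of total mass at most one. This class and $\mathcal H$ have finite $J$ by Theorem 2.6.9 of van der Vaart and Wellner (1996).

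We use a minimax linear estimator in the sense of Donoho (1994). Let $\hat h$ be $h$ with sample proportions in place of $\pi_a$. For $w\in\mathbb R^n$, define
$$I_n(w;\gamma,g)=P_n[w\{\gamma(W)+g(M)\}-\hat h\gamma(W)],\qquad I_n(w)=\sup_{\gamma\in\mathcal G,\,g\in\mathcal H}I_n(w;\gamma,g),$$
and set
$$\hat w=\arg\min_w\{nI_n(w)^2+P_nw^2\},\qquad\hat\psi=P_n(\hat wY). \tag{5}$$
This convex program uses motion only through its ranks. It requires neither $\tau$, $\kappa$ nor the scale on which (A1) holds. It does not use $Y$, so one solution serves all brain regions.

**Theorem 2** (Minimax risk for every design). *Fix a design satisfying (A1) and assume (B1)–(B3). Let*
$$\lambda_n=\inf\{\lambda>0:T(\lambda)\le n\lambda^2\}.$$
*Then, for every $n\ge1$,*
$$\frac{n^{-1}+\lambda_n^2}{64\kappa}\ \le\ \inf_{\tilde\psi}\sup E(\tilde\psi-\psi)^2\ \le\ \sup E(\hat\psi-\psi)^2\ \le\ \frac{K\kappa J^2}{\pi_0\pi_1}\,(n^{-1}+\lambda_n^2).$$
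*The suprema are over $g_1\in\mathcal G$, $g_2\in\mathcal H$ and errors satisfying (1). The infimum is over all estimators, including those that know the design. In particular:*

*(i) the minimax risk tends to zero if and only if $D(t)=0$ whenever $C(t)=0$;*

*(ii) the minimax risk is $O(n^{-1})$ if and only if $T(0)<\infty$.*

The proof is in Section S2, and the upper bound does not use (B3). Informally, accuracy of order $\lambda$ takes about $\{1+T(\lambda)\}/\lambda^2$ children.

For a limiting distribution we add two conditions.

**(C1)** *Finite cost.* $T(0)<\infty$.

**(C2)** *Connectedness.* $C(t)>0$ whenever $0<P(M\le t)<1$.

**Theorem 3** (Asymptotic linearity). *Under (A1), (B1)–(B3), (C1) and (C2), we have $P_n(\hat w-w^*)^2=o_P(1)$ and*
$$\hat\psi-\psi=P_n\varphi_{w^*}+o_P(n^{-1/2}).$$

If $E(\varepsilon^2\mid W,M)=\sigma^2$, it follows that
$$n^{1/2}(\hat\psi-\psi)\Rightarrow N\Big(0,\ \sigma^2V+\sum_a\operatorname{Var}(g_1\mid A=a)/\pi_a\Big).$$
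By (3) and Theorem 1, the asymptotic variance of MoCo exceeds this by exactly $\sigma^2E(w_q-w^*)^2$, for every tolerable density $q$. The proof, in Section S3, adapts the duality argument of Hirshberg and Wager (2021).

### 2.4 Comparison with standardization

Call a balancing weight a *standardization* if $w=hr$ with $r\ge0$. It gives both groups a common motion distribution and preserves their symptom distributions. Unlike MoCo, it need not make motion independent of symptoms.

Let $V_+$ be the infimum of $Ew^2$ over standardizations. Let $V_{\rm MoCo}$ be the infimum of $Ew_q^2$ over all densities $q$ satisfying positivity. Then $V\le V_+\le V_{\rm MoCo}$.

Suppose $M=S+\omega\xi$, where $S$ is a bounded function of $W$ and $\xi$ is an independent standard normal variable. Let $H_a$ be the distribution function of $S$ in group $a$, and let $\mathcal S$ be the support of $S$. Define
$$d_{\rm diam}=\max\mathcal S-\min\mathcal S,\qquad d_\infty=\sup_{0<u<1}|H_1^{-1}(u)-H_0^{-1}(u)|,$$
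$$d_{\rm gap}=2\sup\{\operatorname{dist}(t,\mathcal S):H_0(t)\ne H_1(t)\},$$
with $\sup\emptyset=0$. The second is the $\infty$-Wasserstein distance between the groups. The third is the length of the longest gap in $\mathcal S$ on which their distribution functions differ.

**Theorem 4** (Three exponents). *Fix $S$ and the law of $W$. As $\omega\downarrow0$,*
$$8\omega^2\log V_{\rm MoCo}\to d_{\rm diam}^2,\qquad 8\omega^2\log V_+\to d_\infty^2,\qquad 8\omega^2\log V\to d_{\rm gap}^2 .$$

MoCo must bring all children to one motion distribution. A general standardization need only bring matched quantiles of the two groups together. Signed weights can pass through intermediate children, so they pay exponentially only where there are none. See Section S4 for the proof.

## 3. Worked examples

In both examples $\pi_1=1/2$, $Z=S$, and $\mathcal G$ is the half-space class.

*A severity gradient.* Let $M=S+\xi$, with $S$ uniform on $[0,L]$ in controls and on $[L,2L]$ in autistic children, for large $L$. On $[0,2L]$ we have $C(t)\asymp1/L$, and $D(t)\ge1/2$ on an interval of length of order $L$. By Section S4, thresholds outside $[0,2L]$ contribute $O(1)$ to (4). Hence $T(\lambda)\asymp L^2$ for $\lambda\le1/4$, and the minimax risk is of order $\min(1,L^2/n)$. Theorems 1 and 4, with motion rescaled by $L$, give
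$$V\asymp L^2,\qquad V_+=e^{\{1/8+o(1)\}L^2},\qquad V_{\rm MoCo}=e^{\{1/2+o(1)\}L^2}.$$

*Children who cannot keep still.* Let $M$ be uniform on $[S,S+1]$ given $W$. Take $S=0$ in controls and $P(S>s\mid A=1)=(1+s)^{-\alpha}$ for $s\ge0$. A fraction $2^{-\alpha}$ of autistic children always move more than every control, so no standardization exists.

For $t\ge1$ we have $D(t)\asymp t^{-\alpha}$ and $C(t)\asymp t^{-\alpha-1}$, while $D^2/C$ is bounded on $[0,1]$. For small $\lambda$, therefore, $T(\lambda)\asymp\sum_{1\le j\le\lambda^{-1/\alpha}}j^{1-\alpha}$. The minimax risk has order
$$n^{-1}\ \ (\alpha>2),\qquad n^{-1}\log n\ \ (\alpha=2),\qquad n^{-2\alpha/(2+\alpha)}\ \ (0<\alpha<2).$$
Estimator (5) attains each rate without knowing $\alpha$. Since $C(t)/P(M>t)\to0$, the maximal correlation of $W$ and $M$ is one. A spectral gap argument would thus miss even the root-$n$ case.

## 4. Discussion

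Under additivity, the difficulty of motion control is determined by two curves: the group difference in exclusion rates, and the disagreement in exclusion among children with the same symptoms. High-motion scans are useful because they connect severe symptom profiles to the rest of the sample.

There are several limitations. First, an interaction bounded by $\zeta$ in (1) can shift $\hat\psi$ by as much as $\zeta P_n|\hat w|$, whereas MoCo remains an interpretable standardized contrast without additivity. Second, the exponential separation concerns designs in which symptoms strongly predict motion, and the gain may be modest otherwise. Third, we stratified on $X$, so artifacts that vary with a continuous covariate are not covered. Finally, we have not optimized the constants or evaluated the estimator on data.

# Supplementary Materials

## S1. Proof of Theorem 1

Rescale so that $\tau=1$, and take $f_W=0$ outside $\{0<F_W<1\}$. Write $v_W=F_W(1-F_W)$. For bounded $g$, put
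$$\bar g(W)=E\{g(M)\mid W\},\qquad\mathcal E(g)=E\{g(M)-\bar g(W)\}^2.$$

### S1.1 Consequences of log-concavity

**Lemma 1.** *For every $W$:*

*(a) $f_W\ge v_W/\kappa$, and hence $p\ge C/\kappa$.*

*(b) For $0\le r\le1$, each of $[t-r,t]$ and $[t,t+r]$ has $f_W$-mass at least $rv_W(t)/(2\kappa)$.*

*(c) Let $m\le m'$. If $F_W(m)\ge1/4$, then $f_W(m')\le4f_W(m)$. If $F_W(m')\le3/4$, then $f_W(m)\le4f_W(m')$.*

*Proof.* The function $\Lambda=f_W\circ F_W^{-1}$ is concave on $(0,1)$, because its right derivative $(\log f_W)'_+\circ F_W^{-1}$ is nonincreasing. It is nonnegative with supremum at least $1/\kappa$. Thus $\Lambda(u)\ge\min(u,1-u)/\kappa$, which gives (a).

Let $x$ be the mass of either interval in (b). On that interval $v_W\ge v_W(t)-x$, so (a) gives $x\ge r\{v_W(t)-x\}/\kappa$. Solving for $x$ gives (b).

Finally, $\Lambda(u)/u$ is nonincreasing and $\Lambda(u)/(1-u)$ is nondecreasing, which gives (c). ∎

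**Lemma 2.** *If $t_j\in[j,j+1)$ and finitely many $a_j$ are nonzero, then*
$$\mathcal E\Big(\sum_ja_j1_{t_j}\Big)\le7\kappa\sum_ja_j^2C(t_j).$$

*Proof.* By Lemma 1(a), $\operatorname{logit}F_W$ increases at rate at least $1/\kappa$ where it is finite. For $s<t$, it follows that
$$0\le\operatorname{Cov}\{1_s(M),1_t(M)\mid W\}=F_W(s)\{1-F_W(t)\}\le e^{-(t-s)/(2\kappa)}\{v_W(s)v_W(t)\}^{1/2}.$$
Since $|t_j-t_k|\ge|j-k|-1$, the symmetric matrix with entries $e^{-|t_j-t_k|/(2\kappa)}$ has row sums at most $1+2(1+2\kappa)\le7\kappa$. The conditional variance of the sum is therefore at most $7\kappa\sum_ja_j^2v_W(t_j)$. Take expectations. ∎

### S1.2 Constructing weights

Let $\mathcal U$ be the $L^2$ closure of $\{g(M)-\bar g(W):g\text{ bounded}\}$. Its elements have conditional mean zero given $W$.

**Lemma 3.** *Suppose $T(\lambda)<\infty$, and put $U=\operatorname{sign}(D)(|D|-\lambda)_+$. There is $u_\lambda\in\mathcal U$ such that*
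$$E\{u_\lambda1_t(M)\}=U(t)\quad\text{for all }t,\qquad Eu_\lambda^2\le K\kappa\{Eh^2+T(\lambda)\}.$$

*Proof.* Let $\eta(m)=E(h\mid M=m)$, so that $D(t)=\int_t^\infty\eta p$. The function $U$ is absolutely continuous, vanishes at $\pm\infty$, and satisfies $|U'|\le|\eta|p$ almost everywhere. We show that every bounded $g$ satisfies
$$\Big(\int gU'\Big)^2\le K\kappa\{Eh^2+T(\lambda)\}\,\mathcal E(g). \tag{S1}$$

Fix $c\in\frac18\mathbb Z$ and set
$$B_c=[c-\tfrac18,c+\tfrac18],\qquad B_c^*=[c-\tfrac14,c+\tfrac14],\qquad\phi_c(m)=(1-8|m-c|)_+,$$
$$\mathcal E_c=E[\{g(M)-\bar g(W)\}^2\,1\{M\in B_c^*\}],\qquad T_c=\sup_{B_c}U^2/C.$$

*Step 1: two constants approximate $g$ on $B_c$.* Call $W$ *left* if $F_W(c)\ge1/2$, and *right* otherwise. Write $p=p_L+p_R$, where $p_L(m)=E[f_W(m)1\{W\text{ left}\}]$. Each $F_W$ is 1-Lipschitz. By Lemma 1(c), for $m\le m'$ in $B_c^*$,
$$f_W(m')\le4f_W(m)\ \ (W\text{ left}),\qquad f_W(m)\le4f_W(m')\ \ (W\text{ right}). \tag{S2}$$
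The same inequalities hold for $p_L$ and $p_R$, respectively.

Let $a_L$ and $a_R$ be the Lebesgue averages of $g$ over $B^-=[c-\frac14,c-\frac18]$ and $B^+=[c+\frac18,c+\frac14]$. For left $W$, (S2) gives $\int_{B_c}f_W\le f_W(m)$ for every $m\in B^-$. Jensen's inequality gives $\{a_L-\bar g(W)\}^2\le8\int_{B^-}\{g-\bar g(W)\}^2$. Hence
$$\int_{B_c}(g-a_L)^2f_W\le2\int_{B_c}\{g-\bar g(W)\}^2f_W+16\int_{B^-}\{g-\bar g(W)\}^2f_W.$$
The argument for right $W$ is symmetric. Averaging over $W$,
$$\int_{B_c}(g-a_L)^2p_L+\int_{B_c}(g-a_R)^2p_R\le16\,\mathcal E_c. \tag{S3}$$

*Step 2: one jump suffices.* Let $t=\sup\{m\in B_c:p_L(m)>p_R(m)\}$, or the left endpoint of $B_c$ if this set is empty. In $B_c$, we have $p_L\le p_R$ to the right of $t$. For $m<t$, choose $m'\in(m,t]$ with $p_L(m')>p_R(m')$. Then
$$p_R(m)\le4p_R(m')\le4p_L(m')\le16p_L(m).$$
Let $\tilde g$ equal $a_L$ to the left of $t$ and $a_R$ to the right. By (S3),
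$$\int_{B_c}(g-\tilde g)^2p\le K\mathcal E_c. \tag{S4}$$

*Step 3: the size of the jump.* Inequality (S3) also gives
$$(a_L-a_R)^2\int_{B_c}\min(p_L,p_R)\le32\,\mathcal E_c.$$
With $r=\phi_c(t)/8$, the interval $[t-r,t+r]$ lies in $B_c$. By Step 2 and Lemma 1(b),
$$\int_{B_c}\min(p_L,p_R)\ge\frac1{16}\Big(\int_{t-r}^tp_R+\int_t^{t+r}p_L\Big)\ge\frac{\phi_c(t)C(t)}{256\kappa}.$$
Therefore
$$(a_L-a_R)^2\phi_c(t)C(t)\le K\kappa\,\mathcal E_c. \tag{S5}$$

*Step 4: summing over $c$.* Since $\phi_cU$ vanishes at the endpoints of $B_c$,
$$\int g\,(\phi_cU)'=\int_{B_c}(g-\tilde g)(\phi_cU)'+(a_L-a_R)\phi_c(t)U(t).$$
On $B_c$, Lemma 1(a) gives $U^2\le T_cC\le\kappa T_cp$, so
$$\{(\phi_cU)'\}^2\le(2\eta^2p+128\kappa T_c)\,p.$$
Apply Cauchy–Schwarz and (S4) to the first term. Apply (S5), $\phi_c\le1$ and $U^2\le T_cC$ to the second. This yields
$$\Big|\int g\,(\phi_cU)'\Big|\le K\Big\{\kappa\,\mathcal E_c\Big(\int_{B_c}\eta^2p+T_c\Big)\Big\}^{1/2}.$$

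The intervals have bounded overlap, so
$$\sum_c\mathcal E_c\le4\mathcal E(g),\qquad\sum_c\int_{B_c}\eta^2p\le2Eh^2,\qquad\sum_cT_c\le KT(\lambda).$$
Moreover, $\sum_c\phi_c=1$. Because $g$ is bounded, $U'$ is integrable and $U(\pm\infty)=0$, the sum of $\int g(\phi_cU)'$ over $|c|\le N$ converges to $\int gU'$. Cauchy–Schwarz over $c$ now proves (S1).

By (S1), the map $g(M)-\bar g(W)\mapsto-\int gU'$ is well defined and extends to a bounded linear functional on $\mathcal U$. Its Riesz representer $u_\lambda$ has the stated norm bound and satisfies $E\{u_\lambda g(M)\}=-\int gU'$. Take $g=1_t$. ∎

### S1.3 Completing the proof

Let $w$ be balancing and put $u=h-w$. Then $Ew^2=Eh^2+Eu^2$, and for bounded $g$,
$$E\{hg(M)\}=E[u\{g(M)-\bar g(W)\}]\le\{Eu^2\,\mathcal E(g)\}^{1/2}. \tag{S6}$$
In particular, $C(t)=0$ forces $D(t)=0$. Take $g=\sum_j\{D(t_j)/C(t_j)\}1_{t_j}$ over finitely many windows. Lemma 2 gives $\sum_jD(t_j)^2/C(t_j)\le7\kappa Eu^2$. Taking suprema proves the lower bound.

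If $T(0)<\infty$, put $w^*=h-u_0$. By Lemma 3, $E(w^*\mid W)=h$ and $E\{w^*1_t(M)\}=0$ for all $t$. So $w^*$ is balancing and obeys the upper bound. For any balancing $w$, the difference $w-w^*$ is orthogonal to functions of $W$ and to functions of $M$. It is therefore orthogonal to $h$ and to $\mathcal U$, and hence to $w^*$. ∎

## S2. Proof of Theorem 2

We use two standard facts (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1). Let $\mathcal F$ be a class bounded by one with uniform entropy integral $J_{\mathcal F}<\infty$, and let $Ev^2<\infty$. Then $v\mathcal F$ is Donsker, and
$$E\sup_{f\in\mathcal F}|(P_n-P)vf|^2\le KJ_{\mathcal F}^2\,Ev^2/n. \tag{S7}$$

### S2.1 Part I: upper bound

We have
$$\hat\psi-P_n\hat hg_1=I_n(\hat w;g_1,g_2)+P_n\hat w\varepsilon. \tag{S8}$$
Given all $(W_i,M_i)$, the mean square of (S8) is at most $I_n(\hat w)^2+P_n\hat w^2/n$. By (5), this is at most the same expression at $w=h-u_\lambda$, for any $\lambda$ with $T(\lambda)<\infty$. For that weight,
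$$I_n(w;\gamma,g)=P_n(h-\hat h)\gamma-(P_n-P)u_\lambda\gamma+(P_n-P)wg+Pwg.$$

The first term is bounded by $P_n|h-\hat h|\le|P_nA-\pi_1|/(\pi_0\pi_1)$, and this bound has mean square $Eh^2/n$. The next two terms are controlled by (S7). The last is at most $\sup_t|D(t)-U(t)|\le\lambda$ in absolute value.

The same bound on $P_n|h-\hat h|$ gives $E(P_n\hat hg_1-\psi)^2\le4Eh^2/n$. With Lemma 3, we obtain
$$E(\hat\psi-\psi)^2\le K\lambda^2+K\kappa J^2\{Eh^2+T(\lambda)\}/n.$$
For $\lambda>\lambda_n$ we have $T(\lambda)\le n\lambda^2$, because $T$ is nonincreasing. Let $\lambda\downarrow\lambda_n$.

### S2.2 Part II: lower bound

Take standard normal errors. Compare $(0,0)$ with a pair $(g_1,g_2)$ satisfying $nE(g_1+g_2)^2\le1$. The Kullback–Leibler divergence between the samples is at most $1/2$, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator has risk at least $\{E(hg_1)\}^2/8$ at one of the two pairs. The choice $(n^{-1/2}A,0)$ gives the bound $1/(8n)$.

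Now let $0<\lambda<\lambda_n$, so that $T(\lambda)>n\lambda^2$. We construct a finite sum $g=\sum_ja_j1_{t_j}$ with
$$\sum_j|a_j|\le1,\qquad n\mathcal E(g)\le7\kappa,\qquad E\{hg(M)\}\ge\lambda. \tag{S9}$$

If $C(t)=0$ and $|D(t)|>\lambda$ for some $t$, take $g=\pm1_t$. Otherwise, choose finitely many $t_j$ in distinct windows such that
$$d_j=|D(t_j)|-\lambda>0,\qquad T^*=\sum_j\frac{d_j^2}{C(t_j)}>n\lambda^2.$$
Set
$$N^*=\sum_j\frac{d_j}{C(t_j)},\qquad b=\min\Big\{\frac1{N^*},\frac1{(nT^*)^{1/2}}\Big\},\qquad a_j=b\operatorname{sign}\{D(t_j)\}\frac{d_j}{C(t_j)}.$$
The first condition in (S9) is immediate, and the second follows from Lemma 2. For the third,
$$E\{hg(M)\}=b(T^*+\lambda N^*)\ge\min\{\lambda,(T^*/n)^{1/2}\}=\lambda.$$

By (B3), the pair $(7\kappa)^{-1/2}(\bar g,-g)$ lies in $\mathcal G\times\mathcal H$. It gives the bound $\lambda^2/(56\kappa)$. Letting $\lambda\uparrow\lambda_n$ and combining with $1/(8n)$ proves the lower bound.

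### S2.3 Part III: statements (i) and (ii)

The risk tends to zero exactly when $T(\lambda)<\infty$ for every $\lambda>0$. Both $C$ and $D$ are continuous, and $\{|D|\ge\lambda\}$ is compact. This condition is therefore equivalent to $C>0$ on $\{D\ne0\}$, which proves (i).

If $T(0)<\infty$, then $\lambda_n^2\le T(0)/n$. Conversely, if $n\lambda_n^2<k$ for all $n$, then $T\{(k/n)^{1/2}\}\le k$. Monotone convergence gives $T(0)\le k$, which proves (ii). ∎

## S3. Proof of Theorem 3

*Step 1: equicontinuity.* Put $\mathbb Z_n(\gamma,g)=n^{1/2}I_n(w^*;\gamma,g)$. When both groups are sampled, $P_n\hat h\gamma-Ph\gamma=P_n[\hat h\{\gamma-E(\gamma\mid A)\}]$. Hence, uniformly over $\mathcal G\times\mathcal H$,
$$\mathbb Z_n(\gamma,g)=n^{1/2}(P_n-P)\big[w^*(\gamma+g)-h\{\gamma-E(\gamma\mid A)\}\big]+o_P(1).$$
The bracketed functions form a Donsker class. We claim that their $L^2$ norms tend to zero as $P(\gamma+g)^2\to0$.

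For $w^*(\gamma+g)$, this follows from $|\gamma+g|\le2$ and $w^*\in L^2$. For the other term it suffices that $\operatorname{Var}\gamma\to0$. If this failed, total boundedness of $\mathcal G$ and $\mathcal H$ would give $L^2$ limits with $\gamma(W)+g(M)=0$ almost surely and $\gamma$ nonconstant.

For almost every $W$, this $g$ would be constant almost everywhere on the open interval $\{0<F_W<1\}$. By (C2), those intervals cover the interval $\{t:0<P(M\le t)<1\}$. So $g$, and hence $\gamma$, would be constant. This contradiction proves the claim.

*Step 2: nearly exact balance is possible.* By the finite-dimensional minimax theorem,
$$\min_w\{P_n(w-w^*)^2+2n^{1/2}I_n(w)\}=\sup_{\gamma,g}\{2\mathbb Z_n(\gamma,g)-nP_n(\gamma+g)^2\}. \tag{S10}$$
Any pair with a positive value on the right has $P_n(\gamma+g)^2\le2\sup|\mathbb Z_n|/n=O_P(n^{-1})$. The functions $(\gamma+g)^2$ form a Glivenko–Cantelli class, so $P(\gamma+g)^2=o_P(1)$ uniformly over such pairs. By Step 1, (S10) is $o_P(1)$. Using its minimizer as a competitor in (5) gives
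$$nI_n(\hat w)^2+P_n\hat w^2\le V+o_P(1). \tag{S11}$$

*Step 3: convergence of the weights.* Both $I_n(\hat w)$ and $I_n(w^*)$ are $O_P(n^{-1/2})$. Thus $P_n(\hat w-w^*)k=o_P(1)$ for each $k$ in the linear span of $\mathcal G\cup\mathcal H$.

Step functions are dense, so the $L^2$ closure of this span contains every bounded $g(M)$. By (B3), it also contains $h$ and every $\bar g(W)$. It therefore contains $w^*$. Since $P_n(\hat w-w^*)^2=O_P(1)$, approximation gives $P_n(\hat w-w^*)w^*=o_P(1)$. Now (S11) becomes
$$nI_n(\hat w)^2+P_n(\hat w-w^*)^2=o_P(1).$$

In (S8), the imbalance is thus $o_P(n^{-1/2})$. Conditioning on all $(W_i,M_i)$ shows that $P_n(\hat w-w^*)\varepsilon=o_P(n^{-1/2})$. Finally,
$$P_n\hat hg_1-\psi=P_n[h\{g_1-E(g_1\mid A)\}]+o_P(n^{-1/2}),$$
which completes the proof. ∎

## S4. Proof of Theorem 4

All three variances are at least $Eh^2$, so the lower bound is immediate whenever the corresponding distance is zero.

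### S4.1 Part I: standardizations

Let $w=hr$ be a standardization, and let $Q_a$ be the law of group $a$ reweighted by $r$. Under $Q_a$, the variable $S$ has law $H_a$, and the law of $M$ does not depend on $a$. With $G=\{|M-S|\ge d/2\}$, Cauchy–Schwarz gives
$$Q_0(G)+Q_1(G)=E(|w|1_G)\le\{2e^{-d^2/(8\omega^2)}Ew^2\}^{1/2}.$$
For the lower bounds, it suffices to bound the left side away from zero, uniformly in $w$ and $\omega$.

If $d<d_\infty$, then after possibly exchanging the groups there is $t$ with $H_0(t)>H_1(t+d)$. We have
$$H_0(t)-Q_0(G)\le Q_0(M\le t+d/2)=Q_1(M\le t+d/2)\le H_1(t+d)+Q_1(G),$$
as required.

If $w=w_q$ and $d<d_{\rm diam}$, then $M$ and $S$ are independent under $\pi_0Q_0+\pi_1Q_1$. For an independent copy $S'$ of $S$,
$$Q_0(G)+Q_1(G)\ge\inf_mP(|S-m|\ge d/2)\ge\tfrac12P(|S-S'|\ge d)>0.$$

For the upper bound on $V_+$, couple $S_0\sim H_0$ and $S_1\sim H_1$ through their quantiles. Given this pair, draw $M'$ uniformly within $\omega$ of $(S_0+S_1)/2$. The density $q_a(\cdot\mid s)$ of $M'$ given $S_a=s$ is at most $1/(2\omega)$, and it vanishes beyond distance $d_\infty/2+\omega$ from $s$. Then $r=q_A(M\mid S)/f_W(M)$ defines a standardization. Since $E(r\mid W)=1$,
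$$Ew^2\le Eh^2\,\|r\|_\infty\le(\pi/2)^{1/2}\,Eh^2\exp\{(d_\infty/2+\omega)^2/(2\omega^2)\}.$$
For MoCo, take $q$ uniform within $\omega$ of $(\min\mathcal S+\max\mathcal S)/2$. The same bound holds with $d_{\rm diam}$ in place of $d_\infty$.

### S4.2 Part II: signed weights

Assumption (A1) holds with $\kappa=1$ and $\tau=(2\pi)^{1/2}\omega$. Put $b(t)=E\bar\Phi(|t-S|/\omega)$, where $\bar\Phi$ is the standard normal tail. Then $b/2\le C\le b$.

Suppose $H_0(t)\ne H_1(t)$ and $\rho=\operatorname{dist}(t,\mathcal S)>0$. Then $D(t)\to H_0(t)-H_1(t)$ and $C(t)\le e^{-\rho^2/(2\omega^2)}$. By (S6), $V\ge D(t)^2/C(t)$, which proves the lower bound.

For the upper bound, first consider thresholds with $H_0(t)=H_1(t)$. There
$$|D(t)|=|E[h\{1_t(M)-1_t(S)\}]|\le\|h\|_\infty b(t),$$
so $D^2/C\le2\|h\|_\infty^2b$. For each value of $S$, the suprema of $\bar\Phi(|t-S|/\omega)$ over the windows sum to at most $K$. These thresholds therefore contribute $O(1)$ to $T(0)$.

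The remaining thresholds lie in $[\min\mathcal S,\max\mathcal S]$ and meet $O(1/\omega)$ windows. For $\epsilon>0$, compactness gives $\beta=\inf_{s\in\mathcal S}P(|S-s|\le\epsilon)>0$. At these thresholds,
$$C(t)\ge\tfrac12\beta\,\bar\Phi\{(d_{\rm gap}/2+\epsilon)/\omega\}.$$
Since $|D|\le1$, Theorem 1 yields $\limsup8\omega^2\log V\le(d_{\rm gap}+2\epsilon)^2$. Let $\epsilon\downarrow0$. ∎
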